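\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\renewcommand{\vec}[1]{\mathbf{#1}}

\begin{document}

\title{Coalitions in Assignment Games with Conflicts:\\ Non-Existence and Tight Bounds for Strong Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anshelevich, Postl, and Wexler introduced assignment games in which a job cares both about the load of its machine and about which of its neighbors in a graph are placed there. They proved that load balancing with conflicts on two identical linear machines has a strong equilibrium, and left the same question open for their market sharing variant, Sharing with Conflicts. We show that Sharing with Conflicts need not have a strong equilibrium, even with two machines of equal value and an unweighted graph, and that deciding existence in this case is $\Sigma_2^p$-complete. We also determine how far their existence theorem extends when conflicts are weighted. Two identical machines with a nondecreasing latency $f$ guarantee a strong equilibrium if and only if $f$ is affine on loads $2,3,4,\dots$. Two affine machines guarantee one if and only if their slopes are equal. Finally, we close their gaps for the strong price of anarchy on unweighted graphs. On two machines it is $5/4$ for Balancing with Friendship, and at most $5/4+1/n$ for Balancing with Conflicts with $n$ jobs, where $5/4$ is attained whenever $4$ divides $n$. For Sharing with Friendship its supremum over all numbers of machines is $3$.
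\end{abstract}

\section{Introduction}

Two jobs on the same machine slow each other down by adding to its load, and they may interfere further if they compete for the same part of the hardware. Each effect has a standard game-theoretic model: load is described by a congestion game, and pairwise interference by a cut game. Anshelevich, Postl, and Wexler \cite{APW} studied the games obtained by adding the two, and found tight bounds on their price of total anarchy.

Less is known about these games when jobs can coordinate. Coordination matters here, since two jobs that are each stuck next to an enemy may be glad to trade places even though neither would move alone. The appropriate solution concept is \emph{strong equilibrium} \cite{A59}, a state from which no group can deviate to the strict benefit of all its members. With two machines, both ingredients have strong equilibria on their own: the cut game for all edge weights \cite{GM09}, and the congestion game for all nondecreasing latencies \cite{HL97}. It is shown in \cite{APW} that their sum has one too when both latencies equal the load. It is natural to hope that linearity is only a convenience in this result.

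We show that it is essential. With weighted conflicts, any departure from an affine latency at loads of two or more destroys the guarantee, and so does any difference in speed between two linear machines. We then turn to the quality of strong equilibria, and give tight or asymptotically tight bounds in the three cases where \cite{APW} left a gap.

\subsection{Our Contributions}

The four games of \cite{APW} that we consider have $n$ players, $m$ machines, and a graph on the players. Let $x_k$ be the load of machine $k$. In \emph{Balancing with Conflicts} (BwC), a player on machine $k$ pays $x_k$ plus the number of its neighbors on that machine. In \emph{Balancing with Friendship} (BwF), it pays $x_k$ plus the number of its neighbors elsewhere. In \emph{Sharing with Conflicts} (SwC), machine $k$ has a value $p_k$, and a player on it earns $p_k/x_k$ plus the number of its neighbors elsewhere. In \emph{Sharing with Friendship} (SwF), it earns $p_k/x_k$ plus the number of its neighbors on that machine. Table~\ref{tab} compares our results for these games with those in \cite{APW}.

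\begin{table}[h]
\centering
\def\arraystretch{1.4}
\begin{tabular}{|r|c|c|}
\hline
 & In \cite{APW} & This paper \\
\hline\hline
SwC, $m=2$: existence & open & can fail; $\Sigma_2^p$-complete \\
\hline
BwC, $m=2$: strong price of anarchy & $[\frac54,\ \frac43+\frac{2}{3n}]$ & $[\frac54,\ \frac54+\frac1n]^{(*)}$ \\
\hline
BwF, $m=2$: strong price of anarchy & at most $\frac43$ & $\frac54$ \\
\hline
SwF, $m$ unrestricted: strong price of anarchy & $[2,3]$ & $3$ \\
\hline
\end{tabular}
\caption{Results on strong equilibrium for unweighted graphs. $(^*)$ The lower bound of \cite{APW} is for $n=4$, and ours is for every $n$ divisible by $4$.}
\label{tab}
\end{table}

We first allow BwC to have general latencies and nonnegative edge weights. On two identical machines with nondecreasing latency $f$, every instance has a strong equilibrium if and only if $f$ is affine on $\{2,3,\dots\}$ (Theorem~\ref{thm:identical}). On two affine machines, every instance has one if and only if the slopes agree (Theorem~\ref{thm:related}). Both negative results come from one four-player gadget. It contains a cycle of joint moves along which the edge terms cancel, while the latency terms add up to a difference of two slopes. Suitable weights divide this difference equally among all the movers.

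We then answer the question of \cite{APW} about SwC in its original, unweighted form. Two machines of equal value need not admit a strong equilibrium, and deciding whether they do is $\Sigma_2^p$-complete (Theorem~\ref{thm:swc}). The bounds on the strong price of anarchy are Theorems~\ref{thm:spoa} and~\ref{thm:swf}.

\subsection{Related Work}

Gourv\`es and Monnot \cite{GM09} showed that a maximum cut is a strong equilibrium of the weighted max-cut game. The existence theorem of \cite{APW} rests on the same summation argument, as do the positive halves of our characterizations. With three or more colors an optimal cut need not be a strong equilibrium; see \cite{GM10} for weighted graphs and the recent work of Gogoi \cite{G26} for unweighted graphs. Our examples have only two machines, so their instability comes from the interaction between the cut and the loads. A four-player instance of SwF without a strong equilibrium appears in \cite{APW}. Its edges attract players, whereas in our examples both the edges and the loads push players apart.

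Holzman and Law-Yone \cite{HL97} proved existence of strong equilibria in singleton congestion games with monotone costs. Asking exactly which cost functions guarantee an equilibrium follows Harks and Klimm \cite{HK12}, who did so for pure Nash equilibria of weighted congestion games. Our games always have pure Nash equilibria. Completeness for $\Sigma_2^p$ is known for strong equilibria of graphical games \cite{GGS05} and for the core of additive hedonic games \cite{W13}. In both settings the payoffs are much less restricted than in SwC.

Our upper bounds on the strong price of anarchy remove players from a coalition one at a time, a method taken from \cite{GM09,GM10,APW}. The upper bound of $3$ for SwF is not new; \cite{APW} obtain it from Bachrach et al.\ \cite{BSTV}. Our contribution there is the matching example.

\section{Preliminaries}

A state $\vec s$ assigns each player $i$ to a machine $s_i$. We write $X_k$ for the set of players on machine $k$, and $x_k=|X_k|$. Edge weights $w_{ij}=w_{ji}$ are nonnegative, with $w_{ii}=0$, and $w(i,X)=\sum_{j\in X}w_{ij}$. A graph is \emph{unweighted} if all weights are $0$ or $1$. The social cost $c(\vec s)$ and the welfare $u(\vec s)$ are sums over the players, and $\vec s^*$ is an optimal state.

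\textbf{Equilibrium Concepts.} A player's \emph{gain} in a deviation is the decrease in its cost, or the increase in its utility. A state is a \emph{strong equilibrium} if no nonempty coalition has a deviation in which all members have positive gain. Members who keep their machine can be dropped from the coalition, so it suffices to consider the \emph{movers}. Every strong equilibrium is a Nash equilibrium. The \emph{strong price of anarchy} of a class of games is the supremum of $c(\vec s)/c(\vec s^*)$, or of $u(\vec s^*)/u(\vec s)$, over its instances and their strong equilibria $\vec s$.

\textbf{Two Machines.} When $m=2$, a deviation is determined by its set $S$ of movers. Let $\varepsilon_{ij}=1$ if $s_i=s_j$, and $\varepsilon_{ij}=-1$ otherwise. Two movers are together after the deviation exactly if they were together before. So the weight between a mover $i$ and the players on its machine decreases by
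\begin{equation}\label{eq:gain}
\sum_{j\notin S}\varepsilon_{ij}w_{ij}.
\end{equation}
The sum of (\ref{eq:gain}) over $i\in S$ is the decrease in the total weight of pairs that share a machine.

\section{Balancing Games on Two Machines}

\subsection{Balancing with Conflicts and General Latencies}

\textbf{Definition.} Given latencies $f_1,f_2:\{1,2,\dots\}\to\mathbb R$ and a weighted graph, a player $i$ on machine $k\in\{1,2\}$ pays $f_k(x_k)+w(i,X_k)$. We call this an \emph{$(f_1,f_2)$-game}. BwC has $f_1(x)=f_2(x)=x$. Taking $f_k(x)=-p_k/x$ gives SwC, since a player's cost is then its weighted degree minus its utility.

The two main results of this section follow. Their proofs come after two lemmas.

\begin{thm}\label{thm:identical}
Let $f$ be nondecreasing. Every $(f,f)$-game on a weighted graph has a strong equilibrium if and only if $f$ is affine on $\{2,3,\dots\}$. If $f(y+1)-f(y)\ne f(3)-f(2)$ for some $y\geq3$, then there is such a game with $y+3$ players and no strong equilibrium.
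\end{thm}

\begin{thm}\label{thm:related}
Let $f_k(x)=\alpha_kx+\beta_k$ with $\alpha_k\geq 0$. Every $(f_1,f_2)$-game on a weighted graph has a strong equilibrium if and only if $\alpha_1=\alpha_2$.
\end{thm}

In particular, six players suffice for a counterexample whenever $f$ is strictly convex or strictly concave. We begin with the gadget, in which players may also be charged personal fees for the machines.

\begin{lem}\label{lem:gadget}
Let $g_1,g_2:\{1,2,3,4\}\to\mathbb R$ satisfy
\[
D:=\bigl(g_2(3)-g_2(2)\bigr)-\bigl(g_1(2)-g_1(1)\bigr)\neq0 .
\]
There are positive weights on four players and fees $h_i(k)\geq0$ such that the game in which player $i$ pays $g_k(x_k)+h_i(k)+w(i,X_k)$ on machine $k$ has no strong equilibrium.
\end{lem}

\begin{proof}
Call the players $a,b,c,d$, and identify a state with the set $T$ of players on machine 1. Put $\pi_i=h_i(2)-h_i(1)+\sum_jw_{ij}$. Any real values of the $\pi_i$ can be realized by nonnegative fees, so we take the four $\pi_i$ and the six $w_{ij}$ as our vector $\theta$ of parameters.

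Ignore the latencies for now. If the state changes from $T$ to $T'$, a player $i$ who enters machine 1 gains $\pi_i-w(i,T)-w(i,T')$. A player who leaves it gains the negative of this expression. Consider the following cycle of four deviations, listed with the gains of their movers.
\[
\begin{array}{llll}
\{a\}\to\{b,c\}: & \gamma_1=w_{ab}+w_{ac}-\pi_a, & \gamma_2=\pi_b-w_{ab}-w_{bc}, & \gamma_3=\pi_c-w_{ac}-w_{bc};\\[2pt]
\{b,c\}\to\{b,d\}: & \gamma_4=2w_{bc}+w_{cd}-\pi_c, & \gamma_5=\pi_d-2w_{bd}-w_{cd};\\[2pt]
\{b,d\}\to\{d\}: & \gamma_6=2w_{bd}-\pi_b;\\[2pt]
\{d\}\to\{a\}: & \gamma_7=w_{ad}-\pi_d, & \gamma_8=\pi_a-w_{ad}.
\end{array}
\]
All eight linear forms vanish at the point $\theta^0$ given by
\[
(\pi_a,\pi_b,\pi_c,\pi_d)=(7,4,5,7),\qquad
(w_{ab},w_{ac},w_{ad},w_{bc},w_{bd},w_{cd})=(3,4,7,1,2,3).
\]
At $\theta^0$, every state off the cycle has a player who gains by moving alone:
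\begin{itemize}
\item If $a\in T$ and $|T|\geq2$, any other $i\in T$ gains by leaving, since $\pi_i<2w_{ai}$.
\item If $c,d\in T$, then $c$ gains by leaving, since $\pi_c<2w_{cd}$.
\item If $T$ is $\emptyset$, $\{b\}$, or $\{c\}$, then $b$ or $c$ gains by entering, since $\pi_b,\pi_c>2w_{bc}$.
\end{itemize}

The forms $\gamma_1,\dots,\gamma_8$ sum to zero identically. Each of the variables $\pi_a,w_{ad},\pi_d,w_{cd},\pi_c,w_{bd},\pi_b$ occurs in exactly two of them, with opposite coefficients. The corresponding pairs of indices are
\[
(1,8),\ (8,7),\ (7,5),\ (5,4),\ (4,3),\ (5,6),\ (6,2),
\]
and they form a spanning tree on $\{1,\dots,8\}$. Hence every vector with sum zero equals $(\gamma_1(\theta),\dots,\gamma_8(\theta))$ for some $\theta\in\mathbb R^{10}$.

Now restore the latencies. They add a constant $\lambda_t$ to each $\gamma_t$. The second and fourth deviations are swaps, so $\lambda_4+\lambda_5=\lambda_7+\lambda_8=0$. Therefore
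\[
\sum_t\lambda_t=\bigl(g_1(1)-g_2(2)\bigr)+2\bigl(g_2(3)-g_1(2)\bigr)+\bigl(g_1(2)-g_2(3)\bigr)=D .
\]
We can thus choose $\theta^1$ with $\gamma_t(\theta^1)+\lambda_t=D/8$ for all $t$. Use the parameters $M\theta^0+\theta^1$. For large $M$ all weights are positive, and the single-player moves listed above remain profitable. Every mover along the cycle gains exactly $D/8$. If $D>0$, each state on the cycle has a profitable deviation to the next state. If $D<0$, it has one to the previous state.
\end{proof}

The fees will be simulated by edges to players whose positions are under our control.

\begin{lem}\label{lem:anchor}
In an $(f_1,f_2)$-game, let $U\ni u_0$ and $V\ni v_0$ be disjoint sets of players, in which only $u_0$ and $v_0$ have incident edges. We can add edges between $U$ and $V$ so that every Nash equilibrium has $U$ on one machine and $V$ on the other.
\end{lem}

\begin{proof}
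Let $\Lambda$ exceed the total existing weight plus the largest difference between two latency values at loads up to $n$. Join $u_0$ to $v_0$ with weight $n\Lambda$. Join $u_0$ to the rest of $V$, and $v_0$ to the rest of $U$, with weight $\Lambda$. If $u_0$ is with $v_0$, then by moving it saves $n\Lambda$ and loses less than $|V|\Lambda$. Every other player in $U\cup V$ has a single neighbor, and gains by moving if it is with that neighbor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identical}]
If $f$ is not affine on $\{2,3,\dots\}$, then some $y\geq3$ is as in the statement. Apply Lemma~\ref{lem:gadget} with $g_1(z)=f(z+1)$ and $g_2(z)=f(z+y-2)$. Add sets $U=\{u_0\}$ and $V\ni v_0$ with $|V|=y-2$. Join each gadget player $i$ to $u_0$ with weight $h_i(1)$ and to $v_0$ with weight $h_i(2)$, and apply Lemma~\ref{lem:anchor}. Since the machines are identical, we may assume that a strong equilibrium has $U$ on machine 1 and $V$ on machine 2. The four gadget players then face exactly the game of Lemma~\ref{lem:gadget}, so some of them can deviate profitably. Thus no strong equilibrium exists.

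Conversely, suppose $f(x)=\alpha x+\beta$ for $x\geq2$. The case $n=1$ is trivial. For $n\geq2$, let $\vec s$ minimize
\[
\Phi(\vec s)=\sum_{i<j:\ s_i=s_j}(\alpha+w_{ij})
\]
among the states that use both machines. Suppose that all movers gain in a deviation to $\vec s'$. No mover is alone in $\vec s$, since such a player already has the least possible cost. The state $\vec s'$ uses both machines, since otherwise every player has its greatest possible cost. Finally, no mover $i$ is alone in $\vec s'$. If it were, a former occupant of its new machine would now be with everyone except $i$. That occupant would be a mover who kept all its old companions, and so would not gain.

Each mover therefore pays $\alpha+\beta+\sum_j(\alpha+w_{ij})$ in both states, where $j$ ranges over its companions. By (\ref{eq:gain}) for the weights $\alpha+w_{ij}$, the gains of the movers sum to $\Phi(\vec s)-\Phi(\vec s')\leq0$, a contradiction.
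\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:related}]
If $\alpha_1=\alpha_2=\alpha$, the gains of the movers in any deviation sum to the decrease in $\Phi(\vec s)+\sum_i\beta_{s_i}$. A minimizer of this function is a strong equilibrium.

Suppose $\alpha_1>\alpha_2$. Take two copies $Z,Z'$ of the gadget for $g_1(z)=\alpha_1z$ and $g_2(z)=\alpha_2(z+4)$. Add sets $U\ni u_0$ and $V\ni v_0$ of $t$ players each, and let $\delta=f_1(t)-f_2(t)$, which tends to infinity with $t$. Join each $i\in Z$ to $u_0$ with weight $h_i(1)$ and to $v_0$ with weight $h_i(2)+\delta$. Do the same for $Z'$ with $u_0$ and $v_0$ exchanged, and apply Lemma~\ref{lem:anchor}.

By the symmetry of the graph, we may assume that a strong equilibrium has $U$ on machine 1 and $V$ on machine 2. A player of $Z'$ pays at least $f_1(t)+\delta$ on machine 1. On machine 2 it pays at most $f_2(t)$ plus a constant independent of $t$. So for large $t$, all of $Z'$ is on machine 2. The costs of the players in $Z$ are then those of Lemma~\ref{lem:gadget} plus the constant $f_1(t)$, and some of them can deviate profitably.
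\end{proof}

Theorem~\ref{thm:identical} does need weights. Suppose the graph is unweighted and $f$ is nondecreasing with $\sup f-\inf f<1$. Take a maximum cut whose larger side is as small as possible. In a profitable deviation no mover can lose a cut edge on balance, so by (\ref{eq:gain}) and maximality none gains one. Every mover must then end up with a smaller load. This is impossible if players move in both directions, and otherwise it gives a more balanced maximum cut. Hence this cut is a strong equilibrium.

\subsection{Tight Bounds for the Strong Price of Anarchy}

We return to BwC and BwF as defined in \cite{APW}, with unweighted graphs.

\begin{thm}\label{thm:spoa}
For $m=2$, the strong price of anarchy of BwF is exactly $\frac54$. That of BwC with $n$ players is at most $\frac54+\frac1n$, and is at least $\frac54$ when $4$ divides $n$.
\end{thm}

\begin{proof}
For $i\ne j$, set $w_{ij}=1$ if $i$ and $j$ are not adjacent. For adjacent players set $w_{ij}=2$ in BwC and $w_{ij}=0$ in BwF. In both games, player $i$ pays $w(i,X_{s_i})$ plus a constant that depends only on $i$.

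Let $\vec s$ be a strong equilibrium, and let $S$ be the set of players on which it differs from $\vec s^*$. After renaming the machines in $\vec s^*$ if necessary, $|S|\leq n/2$. By repeatedly removing a player who does not gain, we can order $S$ as $i_1,i_2,\dots$ so that $i_t$ does not gain when $\{i_t,i_{t+1},\dots\}$ moves. Summing (\ref{eq:gain}) over these players gives
\[
\sum_{i\in S,\ j\notin S}\varepsilon_{ij}w_{ij}+\sum_{\{i,j\}\subseteq S}\varepsilon_{ij}w_{ij}\leq0 .
\]
The first sum equals $\Delta:=\frac12(c(\vec s)-c(\vec s^*))$. Suppose that in $\vec s$ the set $S$ has $y$ players on machine 1 and $z$ on machine 2. In BwF we obtain $\Delta\leq yz\leq n^2/16$. In BwC we obtain
\[
\Delta\leq 2yz-\binom y2-\binom z2\leq yz+\frac{y+z}{2}\leq\frac{n^2}{16}+\frac n4 .
\]
Every state costs at least $x_1^2+x_2^2\geq n^2/2$, and both upper bounds follow.

For the lower bound in BwF, take four players, of whom only $2$ and $4$ are friends. The optimum costs $8$, and the state $\{1,2\},\{3,4\}$ costs $10$. Player 1 could gain by moving only if it ended up alone. Then player 3 would have to move to a machine of load three, and would lose. So player 1 is not a mover in any profitable deviation, and by symmetry neither is player 3. If one or both of players 2 and 4 move, each mover still pays $3$. The state is therefore a strong equilibrium. The lower bound for BwC is the next claim.
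\end{proof}

\begin{claim}
For every $k\geq1$, BwC with $m=2$ and $n=4k$ has an instance with optimal cost $8k^2$ and a strong equilibrium of cost $10k^2$.
\end{claim}

\begin{proof}
Take sets $A,B,C,D$, each with $k$ players indexed $1,\dots,k$. Include all edges between $A$ and $D$, and all edges between $B$ and $C$. Join a player of $A$ to a player of $B$ if their indices sum to at least $k+1$. Join a player of $C$ to a player of $D$ if their indices sum to at least $k+2$. For $k=1$ this is the path used in \cite{APW,GM09}.

The state $A\cup C,\ B\cup D$ is balanced and has no conflicts, so it is optimal and costs $8k^2$. The state $A\cup B,\ C\cup D$ leaves $\binom{k+1}2+\binom k2=k^2$ edges uncut and costs $10k^2$. Consider a deviation from it with at least one mover, in which $a,b,c,d$ players of $A,B,C,D$ stay put.

Suppose $a+b<c+d$. Then $A\cup B$ contains a mover. If $A$ contains movers, the one of least index has index at most $a+1$. It has at most $\min(a+1,b)$ neighbors among the players who stay in $B$. By (\ref{eq:gain}), its gain is at most
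\[
a+b+\min(a+1,b)-c-2d\leq\min(a,b)-d .
\]
Likewise, the mover of least index in $B$ gains at most $\min(a,b)-c$. If both sets contain movers, one of these bounds is nonpositive. If only $B$ does, then $a=k\geq d$, so $c\geq b$ and the bound for $B$ is nonpositive. The case of only $A$ is symmetric.

Suppose $a+b\geq c+d$. Then $C\cup D$ contains a mover. A player of index $t$ in $C$ has $t-1$ neighbors in $D$, and conversely. So the movers of least index in $C$ and $D$ gain at most $\min(c,d)-b$ and $\min(c,d)-a$, respectively. If both exist, one bound is nonpositive. If only $D$ has movers, then $c=k\geq b$, so $a\geq d$ and the bound for $D$ is nonpositive. The case of only $C$ is symmetric.
\end{proof}

\section{Sharing Games}

\subsection{Sharing with Conflicts}

\textbf{Definition.} In SwC, a player on machine $k$ has utility $p_k/x_k$ plus the number of its neighbors on other machines. Throughout this subsection $m=2$ and $p_1=p_2$.

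Theorem~\ref{thm:identical} already gives a six-player weighted instance without a strong equilibrium. The main result here removes the weights, and shows that the instances with a strong equilibrium are hard to recognize.

\begin{thm}\label{thm:swc}
SwC with two machines of equal value and an unweighted graph need not have a strong equilibrium. Deciding whether such an instance has one is $\Sigma_2^p$-complete.
\end{thm}

We prove this through an intermediate model. A \emph{team game} has a set of \emph{agents} partitioned into \emph{teams}, and each team is divided into two nonempty \emph{sides}. There are nonnegative integer weights between agents of different teams, and a positive integer $p$. A \emph{configuration} places the two sides of each team on different machines. The utility of an agent is $p$ divided by the load of its machine, plus its total weight to agents on the other machine.

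To \emph{flip} a team is to exchange the machines of its sides. A configuration is \emph{blocked} if flipping some nonempty set of teams benefits every agent in them. A team is \emph{frozen} if each of its sides contains an agent with no edges. A configuration is \emph{firm} if flipping any nonempty set of non-frozen teams costs some agent in them at least $1$.

\begin{lem}\label{lem:blowup}
Given a team game with all numbers in unary, we can construct in polynomial time an unweighted SwC instance with two machines of equal value such that:
\begin{enumerate}
\item[(a)] if every configuration is blocked, the instance has no strong equilibrium;
\item[(b)] if some configuration is firm, the instance has a strong equilibrium.
\end{enumerate}
\end{lem}

\begin{proof}
Let $r$ be the number of agents, let $K$ be $2p$ plus the largest weighted degree, and let $L=4rK^2$. Replace each agent by $L$ players, its \emph{clones}. Within each team, join all clones of one side to all clones of the other by \emph{team edges}. Replace an edge of weight $w$ by a $w$-regular bipartite graph of \emph{light edges} between the two sets of clones. Give both machines the value $pL$.

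Each configuration induces a state. In it, the utility of a clone is that of its agent plus a constant from the team edges. In an arbitrary state, a player's share and light edges together are worth at least $0$. They are worth at most $K$ if its machine has load at least $L/2$.

(a) It suffices to show that every strong equilibrium is induced by a configuration, since the clones of a blocking set of teams can then deviate profitably. Fix a strong equilibrium and a team. Let $A$ and $B$ be the sets of clones of its two sides, and let $A_k,B_k$ be their parts on machine $k$.

Suppose $|B_1|>|B_2|+K$. Machine 1 has load at least $L/2$, so any player in $A_1$ would gain by moving. Hence $A_1=\emptyset$. Then $|A_2|>|A_1|+K$, and the same argument gives $B_2=\emptyset$. The two sides are thus on different machines. By symmetry this holds whenever the two parts of $A$, or of $B$, differ in size by more than $K$.

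Otherwise all four parts have size at least $(L-K)/2>K$, and both loads are at least $L/2$. If $A_1\cup B_2$ moves, each mover cuts $|B_1|$ or $|A_2|$ additional team edges, and so gains. This is a contradiction.

(b) Let $\vec s$ be induced by a firm configuration, and suppose a nonempty set $S$ of movers deviates profitably to $\vec s'$. A mover loses one team edge for each player on the opposite side of its team who stays. So if its new machine has load at least $L/2$, fewer than $K$ players on the opposite side stay.

Both loads in $\vec s'$ are at least $L/2$. Indeed, both are at least $L$ in $\vec s$. If one fell below $L/2$, some player would have left that machine for a machine of load at least $L/2$. More than $L-K\geq L/2$ players would then have moved the other way, a contradiction.

Let $R$ be the set of teams that meet $S$. Applying the observation above to both sides in turn, fewer than $K$ players stay on each side of each team in $R$. Call them \emph{stragglers}. There are fewer than $rK$ of them, and each has at most $K$ light edges. Since $rK(K+1)\leq L$, every agent in a team of $R$ has a clone that moves and has no light edge to a straggler. Call such a clone \emph{typical}.

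Suppose $R$ contains a frozen team. Typical clones of its two edgeless agents move in opposite directions and gain nothing from edges. For both to gain, the new loads must satisfy $x_2'<x_1$ and $x_1'<x_2$, which is impossible.

So $R$ has no frozen team, and some agent in it loses at least $1$ when $R$ flips. Let $i$ be a typical clone of that agent, and let $\vec s''$ be induced by the flipped configuration. The states $\vec s'$ and $\vec s''$ differ only in the stragglers. Hence $i$ cuts no more edges in $\vec s'$ than in $\vec s''$, and its shares in the two states differ by at most
\[
\frac{pL\cdot rK}{L\cdot L/2}=\frac{2prK}{L}<1 .
\]
It follows that $u_i(\vec s')<u_i(\vec s'')+1\leq u_i(\vec s)$, a contradiction.
\end{proof}

The next lemma makes two teams play matching pennies. Team $C$ has sides $\{a\}$ and $\{a_1,a_2\}$, and team $D$ has sides $\{b\}$ and $\{b_1,b_2,b_3\}$.

\begin{lem}\label{lem:pennies}
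Suppose the teams other than $C$ and $D$ always place exactly $\nu\geq0$ agents on each machine, and let $p=2(\nu+2)(\nu+3)(\nu+4)(\nu+5)$. There are integer weights of size $O(p)$ between $C$ and $D$ with the following property. Counting only shares and these edges, every agent of $C$ strictly prefers $a$ and $b$ to be apart, and every agent of $D$ strictly prefers them to be together.
\end{lem}

\begin{proof}
For $j=2,\dots,5$ let $g_j=p/(\nu+j)$, which is an integer. Join $a$ to each $b_i$ with weight $w_a$, join $b$ to each $a_i$ with weight $w_b$, and join $a$ to $b$ with weight $w_0$, where
\[
w_a=g_4-g_5+1,\qquad w_b=g_3-g_5-1,\qquad w_0=g_2-g_4+3w_a+1 .
\]
These are positive. When $a$ and $b$ are together, their machine has load $\nu+2$ and the other has load $\nu+5$. When they are apart, the machine of $a$ has load $\nu+4$ and that of $b$ has load $\nu+3$. The utility in the first case minus the utility in the second is
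\begin{align*}
g_2-g_4+3w_a-w_0&=-1 &&\text{for } a,\\
g_5-g_3+w_b&=-1 &&\text{for each } a_i,\\
g_5-g_4+w_a&=1 &&\text{for each } b_i,\\
g_2-g_3+2w_b-w_0=g_3-2g_4+g_5-6&=4\nu+2 &&\text{for } b.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:swc}]
Consider first the team game consisting of $C$ and $D$ alone. Here $\nu=0$, $p=240$, and $(w_a,w_b,w_0)=(13,31,100)$. Every configuration is blocked by one of the two teams, so Lemma~\ref{lem:blowup}(a) gives an instance with no strong equilibrium.

The decision problem is in $\Sigma_2^p$, since a given deviation from a given state can be checked in polynomial time. For hardness we use the following $\Sigma_2^p$-complete problem \cite{S76,W76}: given a 3-CNF formula $\varphi(X,Y)$, is there an assignment to $X$ under which no assignment to $Y$ satisfies $\varphi$?

\emph{Construction.} Label the sides of every team $+$ and $-$. Two teams \emph{agree} if their $+$ sides share a machine. A \emph{pair} consists of agents $i^+,i^-$ on the two sides of one team. An \emph{agreement link} between pairs $i$ and $j$ consists of the edges $i^+j^-$ and $i^-j^+$. It pays its weight to each of the four agents exactly when their teams agree. A \emph{disagreement link} consists of $i^+j^+$ and $i^-j^-$, and pays exactly when they disagree. Parallel edges are merged by adding their weights. Besides $C$ and $D$, we use the following teams.
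\begin{itemize}
\item There is a reference team $O$, and a team for each variable in $X$. Each has one pair that carries its links and one pair with no edges, so these teams are frozen.
\item There is a team for each of the $2|Y|$ literals over $Y$, consisting of one pair.
\item There is a trigger team $Z$, with one pair for each clause and one further pair $z$.
\end{itemize}
These teams have sides of equal size, so Lemma~\ref{lem:pennies} applies and provides $p$ and the edges between $C$ and $D$. Let $\Lambda$ be $p+1$ plus the total weight of those edges. Link weights are given in units of $\Lambda$. An agent who gains or loses at least one unit from links therefore gains or loses at least $1$ overall.

Call a team \emph{off} if it agrees with $O$, and \emph{on} otherwise. A variable in $X$ is true when its team is on. The links are as follows.
\begin{enumerate}
\item Each literal team has an agreement link of weight $1$ to $O$ and an agreement link of weight $2$ to $z$. Two complementary literal teams share a disagreement link of weight $2$.
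\item The pairs $\{a,a_1\}$ and $\{b,b_1\}$ each have agreement links of weight $1$ to $O$ and to $z$.
\item The pair $z$ has a disagreement link of weight $4|Y|+3$ to $O$. This exceeds the total weight of its other links by one.
\item Consider a clause with $n_X$ literals over $X$ and $n_Y$ literals over $Y$. Its pair has an agreement link of weight $2$ to the team of each of its $Y$-literals. For each of its $X$-literals it has a link of weight $1$ to the variable's team, which is an agreement link if the literal is positive and a disagreement link otherwise. It also has a disagreement link of weight $n_X+2n_Y-1$ to $O$.
\end{enumerate}
All numbers are polynomial in the size of $\varphi$.

Suppose $Z$ and all literal teams are off, and $Z$ flips together with a set $Q$ of literal teams. A literal in $Q$ then gains one unit if its complement is not in $Q$, and loses one unit otherwise. A clause pair gains $2t-1$ units, where $t$ is the number of its true $X$-literals plus the number of its $Y$-literals in $Q$.

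\emph{No-instances.} Suppose every assignment to $X$ extends to a satisfying assignment. We show that every configuration is blocked. If $Z$ is on, then each pair in item 2 is paid by exactly one of its two links, wherever it is placed. So $C$ or $D$ blocks, by Lemma~\ref{lem:pennies}. If $Z$ is off and some literal team is on, that team gains at least $1+2-2=1$ unit by flipping alone. If $Z$ and all literal teams are off, choose an assignment to $Y$ that satisfies $\varphi$ together with the current assignment to $X$. Flip $Z$ and the teams of the true $Y$-literals. Every pair in these teams gains at least one unit.

\emph{Yes-instances.} Suppose some assignment to $X$ has no satisfying extension. Set the variable teams accordingly and turn all other teams off. We show that this configuration is firm. Let $R$ be a nonempty set of non-frozen teams.

If $R$ contains $C$ or $D$, the corresponding pair in item 2 loses its link to $O$ and cannot gain from its link to $z$. So assume that $R$ contains neither. If $Z\notin R$, a literal team in $R$ gains at most $2-1-2=-1$ units. If $R$ contains $Z$ and two complementary literals, both literals lose one unit. Otherwise $Z\in R$ and the literals in $R$ extend to an assignment to $Y$. This assignment falsifies some clause, whose pair has $t=0$ and loses one unit.

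By Lemma~\ref{lem:blowup}, the resulting SwC instance has a strong equilibrium exactly when $\varphi$ is a yes-instance.
\end{proof}

\subsection{Sharing with Friendship}

\textbf{Definition.} In SwF, a player on machine $k$ has utility $p_k/x_k$ plus the number of its neighbors on machine $k$. The number of machines is now unrestricted.

\begin{thm}\label{thm:swf}
The strong price of anarchy of SwF, taken over all numbers of players and machines, is exactly $3$. The lower bound holds for unweighted graphs and machines of equal value.
\end{thm}

\begin{proof}
We recall the known upper bound \cite{BSTV,APW}. Let $\vec s$ be a strong equilibrium. Order the players so that none gains when it and all later players adopt their machines in $\vec s^*$. Let $W$ be the number of edges inside machines in $\vec s^*$. Let $P$ be the total value of the machines used in $\vec s^*$ but not in $\vec s$. In these deviations, each of the $W$ edges is collected by its earlier endpoint. The value of each machine counted in $P$ is collected in full by the last player that $\vec s^*$ assigns to it. Hence $u(\vec s)\geq W+P$. The machines used in $\vec s$ have total value at most $u(\vec s)$, so $u(\vec s^*)\leq u(\vec s)+P+2W\leq3u(\vec s)$.

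For the lower bound, fix an integer $q\geq3$ and let $d=q^3-q^2-q$. For any two degrees of at least two, there are finite biregular bipartite graphs with those degrees and arbitrarily large girth \cite{FLSUW}. Let $F$ be such a graph with degrees $d$ and $(q-1)d$ and girth greater than $q^2$. If it has $m$ vertices of the larger degree, then it has $(q-1)m$ vertices of degree $d$, and $n=qm$ vertices in total. These are the players. Partition them arbitrarily into $m$ groups of size $q$. The friendship graph is $F$ together with a clique on each group. There are $m$ machines, each of value $q^4$.

Let $\vec s$ give each group its own machine, so that every player has utility $q^3+q-1$. We claim that $\vec s$ is a strong equilibrium. Consider any deviation. If all loads remain equal to $q$, nobody can receive more than $q^3+q-1$. Otherwise some machine reaches a load $x>q$. Let $S\neq\emptyset$ be the set of players who moved to it. Apart from its $F$-neighbors in $S$, a player of $S$ has at most $2q-1$ friends there: at most $q$ original occupants and $q-1$ members of its own group.

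If $x\leq q^2$, then $S$ induces a forest in $F$, and some player in $S$ has at most one $F$-neighbor in $S$. Its utility is at most
\[
\frac{q^4}{q+1}+2q=q^3-\frac{q^3}{q+1}+2q\leq q^3+q-1,
\]
because $(q+1)^2\leq q^3$. If $x>q^2$, then some player in $S$ has at most $d$ $F$-neighbors in $S$, since $S$ either contains a vertex of degree $d$ or is independent in $F$. Its utility is at most $q^2+d+2q-1=q^3+q-1$. In both cases some mover fails to gain, which proves the claim.

Now place $m-1$ players of $F$-degree $d$ alone on $m-1$ machines, and everyone else on the remaining machine. All machines are used, and at least $(q-2)md$ edges of $F$ lie inside the last machine. Hence
\[
\frac{u(\vec s^*)}{u(\vec s)}\geq\frac{q^4+2(q-2)(q^3-q^2-q)}{q\,(q^3+q-1)},
\]
which tends to $3$ as $q\to\infty$.
\end{proof}

\section{Conclusion and Future Work}

On two machines, a linear latency acts as one more layer of conflict edges, and this is why Balancing with Conflicts inherits strong equilibria from the max-cut game. For identical machines with nondecreasing latencies and weighted conflicts, we have shown that nothing else works, apart from adding a constant or changing the cost of being alone. For Sharing with Conflicts, existence fails without any weights and is $\Sigma_2^p$-complete to decide.

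Several questions remain. We have not characterized all pairs of different non-affine latencies, nor the latencies that guarantee a strong equilibrium on every unweighted graph. Our bounds for the balancing games are for two machines, and we do not know the tight bounds for more. Finally, the movers in our examples improve by small factors. It would be interesting to find the least $\rho$ such that Sharing with Conflicts on two machines always has a state from which no coalition can multiply all of its members' utilities by more than $\rho$.

\end{document}
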